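\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,float,algorithm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The price of a common matrix: near-optimal complexity and global superlinear convergence for multiobjective optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Many methods for multiobjective optimization replace the $m$ Hessians of the objectives by one common matrix. We determine how much is lost by doing so. Let a method receive, at each step, all function values, all gradients and one weighted sum of the Hessians, with weights of its choice. For strongly convex quadratic problems with many objectives and condition number $\kappa$, we prove that $\kappa^{1/3}$ steps, up to logarithmic factors, are necessary and sufficient for a deterministic method to find an approximate Pareto point that dominates the starting point. Gradients alone require $\kappa^{1/2}$ steps, and $m$ separate Hessians require one. For the Chebyshev scalarization with relative accuracy $\eps$ the answer is $\kappa^{1/3}\ln^{2/3}(1/\eps)$, up to logarithms of $\kappa$ and $m$. The upper bounds extend to objectives with Lipschitz Hessians and need no constraint qualification. When any dominating Pareto point is acceptable, the accuracy costs only an additive $\ln\ln(1/\eps)$. For nonconvex problems, one matrix per step suffices for the optimal order $\eps^{-3/2}$.

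\medskip
\noindent{\bf Keywords:} Multiobjective optimization, Common Hessian matrix, Oracle complexity, Global convergence, Superlinear convergence.

\medskip
\noindent{\bf AMS subject classifications:} 90C29, 90C47, 90C53, 90C60.

\section{Introduction}

This paper concerns the unconstrained multiobjective optimization problem
\begin{equation}\tag{MOP}\label{MOP}
\min_{x\in\R^n} f(x)=(f_1(x),\dots,f_m(x))^\top
\end{equation}
with twice continuously differentiable objectives, where both $n$ and $m$ may be large. A descent method starts at a point $x_0$ and seeks a Pareto critical point at which no objective is worse than at $x_0$.

The steepest descent method of Fliege and Svaiter \cite{FS} uses only gradients and is slow on ill-conditioned problems. Newton's method \cite{FGS} and the quasi-Newton methods of \cite{Pov,PS} attach a matrix to each objective and converge superlinearly. Global complexity bounds are known for regularized Newton methods that use all $m$ Hessians \cite{GGM,WWH}. In particular, $O(\eps^{-3/2})$ iterations suffice for nonconvex problems \cite{GGM}.

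To avoid forming and storing $m$ matrices, Ansary and Panda \cite{AP} let all objectives share one. Lapucci and Mansueto \cite{LM} developed a limited memory version, and Chen, Li and Yang \cite{CLY} a variable metric version. Yang, Deng and Tang \cite{YDT}, whose paper is our starting point, correct a common BFGS matrix by function values in order to treat nonconvex problems. Chen and Yang \cite{CY} combine a common preconditioner with one scalar per objective. In these methods the matrix models a weighted Hessian $\sum_i\lambda_i\nabla^2f_i$. The superlinear results are asymptotic and rest on hypotheses about the run. The analysis in \cite{YDT} assumes uniform bounds on the generated matrices, and \cite[Theorem 3.1]{CY} assumes unit steps and a Dennis--Mor\'e condition.

The common matrix is proposed in \cite{YDT} as a compromise between cost and efficacy. This leads to a quantitative question: \emph{how much of the power of Newton's method can a common matrix retain?} To separate this question from the quality of a particular update formula, we give the method the exact weighted Hessian, with any weights it likes, once per step. Our results are as follows, with $\kappa$ the condition number and $\Lambda=1+\ln m$.

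\begin{itemize}
\item \emph{A common matrix breaks the $\sqrt\kappa$ barrier.} We construct an accelerated common-matrix method (ACMMO) that solves the Chebyshev scalarization of a strongly convex quadratic problem to relative accuracy $\eps$ in $O((\kappa\Lambda)^{1/3}T^{2/3}+T)$ steps, where $T=\ln(4\kappa/\eps)$. Nonquadratic objectives add a term independent of $\eps$ and $m$ (Theorem \ref{thm:global}).
\item \emph{It gives superlinear convergence with uniform constants.} A dominating point that is Pareto optimal to accuracy $\eps$ is found with only an additive $O(\ln\ln(1/\eps))$ dependence on $\eps$ (Theorem \ref{thm:super}). Multipliers need not be unique, and strict complementarity is not required.
\item \emph{It attains the optimal nonconvex order $\eps^{-3/2}$.} The number of objectives enters only a lower-order term, through $\Lambda^{1/3}$ (Theorem \ref{thm:nonconvex}).
\item \emph{It cannot remove ill-conditioning.} With polynomially many objectives, the factors $\kappa^{1/3}$ and $\ln^{2/3}(1/\eps)$ are unavoidable for every deterministic method, even one with unlimited memory and computation (Theorem \ref{thm:lower}). The factor $\Lambda^{1/3}$ is also necessary, up to $(\ln\kappa)^{1/3}$ (Corollary \ref{cor}).
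\end{itemize}

The closest earlier complexity results concern the maximum of convex functions. Cube-root counts of reweighted linear systems go back to Christiano et al.\ \cite{CKMST}. Manoj and Patel \cite{MP} obtain such a count for group robust least squares, using the ball acceleration of Carmon et al.\ \cite{ball}. Those counts are polynomial in $1/\eps$ and in $m$ or $n$. Carmon et al.\ \cite{inside} minimize the log-sum-exp function on small balls. They also prove lower bounds, including one with exponent $1/3$, by giving each link of a chain to a different function. Their oracle returns one function per call, as does that of Arjevani and Shamir \cite{AS} for finite sums. To our knowledge, the complexity with all gradients and a weighted Hessian has not been determined before.

Our algorithms borrow entropy smoothing \cite{Nsm}, accelerated level and quadratic averaging schemes \cite{Lan,DFR}, the comparison of a model with rescaled steps \cite{AKPS}, and cubic regularization \cite{NP}. The main new device is a test on function values that decides which objectives enter the common matrix. Our lower bound combines the resisting oracle and quadratic chain of \cite{NY,Nes} and the distributed links of \cite{inside} with a vertex argument in the manner of Beck and Fiala \cite{BF}, which hides the links from all weighted Hessians.

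Section \ref{sec:pre} collects notation and elementary inequalities. Section \ref{sec:descent} reviews descent methods and defines the model. Section \ref{sec:alg} presents the algorithms and their analysis. Section \ref{sec:lower} constructs the worst-case problems, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Inequalities between vectors are componentwise. We use the following notation.
\begin{itemize}
\item $[m]=\{1,\dots,m\}$, $\Delta_m$ is the unit simplex, $\mathbf 1=(1,\dots,1)^\top$ and $\Lambda=1+\ln m$.
\item $\|\cdot\|$ is the Euclidean norm, $\|d\|_B^2=d^\top Bd$, and $Jf(x)$ is the Jacobian.
\item $f_\lambda=\sum_i\lambda_if_i$ for $\lambda\in\R^m$.
\item For $\xi\in\R^m$ and $\lambda\in\Delta_m$, $\Phi(\xi)=\ln\sum_ie^{\xi_i}$ and $\Phi_\lambda(\xi)=\ln\sum_i\lambda_ie^{\xi_i}$.
\item $\lambda[\xi]=\nabla\Phi_\lambda(\xi)\in\Delta_m$ has entries proportional to $\lambda_ie^{\xi_i}$, and $\KL(\nu|\lambda)=\sum_i\nu_i\ln(\nu_i/\lambda_i)$.
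\end{itemize}
All constants hidden in $O(\cdot)$ are absolute.

\begin{definition}
A point $x$ is \emph{Pareto optimal} if no $z$ satisfies $f(z)\le f(x)$ and $f(z)\ne f(x)$. It is \emph{weakly Pareto optimal} if no $z$ satisfies $f_i(z)<f_i(x)$ for all $i$. It is \emph{Pareto critical} if $\nabla f_\lambda(x)=0$ for some $\lambda\in\Delta_m$.
\end{definition}

\begin{definition}[\cite{TFY}]
The \emph{merit function} of \eqref{MOP} is $u(x)=\sup_z\min_i\,(f_i(x)-f_i(z))$.
\end{definition}

The function $u$ is nonnegative and vanishes exactly at weakly Pareto optimal points. Subtracting constants, we assume throughout that $f(x_0)=0$, and we put
\[
F(x)=\max_i f_i(x),\qquad u_0=u(x_0)=-\inf F .
\]
Since $\min_if_i(x)-F(z)\le\min_i(f_i(x)-f_i(z))\le F(x)-F(z)$, we have
\begin{equation}\label{merit}
u_0+\min_i f_i(x)\le u(x)\le u_0+F(x).
\end{equation}

\begin{assumption}\label{A1}
For every $i$, $\nabla f_i$ is Lipschitz continuous with constant $L>0$ and $\nabla^2f_i$ is Lipschitz continuous with constant $M\ge0$. Moreover, $u_0<\infty$.
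\end{assumption}

\begin{assumption}\label{A2}
There is $\mu>0$ such that $\nabla^2f_i(x)\succeq\mu I$ for all $i$ and $x$. We write $\kappa=L/\mu$.
\end{assumption}

Under Assumption \ref{A1}, Taylor's formula gives
\begin{equation}\label{taylor}
\begin{aligned}
\big|f_i(x+d)-f_i(x)-\nabla f_i(x)^\top d-\tfrac12d^\top\nabla^2f_i(x)d\big|&\le\tfrac M6\|d\|^3,\\
\|\nabla f_i(x+d)-\nabla f_i(x)-\nabla^2f_i(x)d\|&\le\tfrac M2\|d\|^2 .
\end{aligned}
\end{equation}

The functions $\Phi$ and $\Phi_\lambda$ are convex and nondecreasing, and they increase by $c$ when $c\mathbf1$ is added to the argument.

\begin{lemma}\label{lem:lse}
Let $\lambda,\nu\in\Delta_m$ and $\xi,r\in\R^m$.
\begin{itemize}
\item[(a)] $\Phi_\lambda(\xi+r)=\Phi_\lambda(\xi)+\Phi_{\lambda[\xi]}(r)$, $\;\Phi(\xi+r)=\Phi(\xi)+\Phi_{\nabla\Phi(\xi)}(r)$, and
\[
\ip\lambda\xi\le\Phi_\lambda(\xi)=\ip{\lambda[\xi]}{\xi}-\KL(\lambda[\xi]\,|\,\lambda).
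\]
\item[(b)] $\|\nu-\lambda\|_1^2\le2\KL(\nu|\lambda)$.
\item[(c)] If all $r_i$ lie in an interval of length $\varrho$, then $\Phi_\lambda(r)\le\ip\lambda r+\varrho^2/8$ and $|\ip{\nu-\lambda}r|\le\varrho\|\nu-\lambda\|_1/2$.
\item[(d)] If $r\in[0,1]^m$, then $\Phi_\lambda(r)\le2\ip\lambda r$ and $\Phi_\lambda(-r)\le-\ip\lambda r/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from the definitions and Jensen's inequality, and (b) is Pinsker's inequality. The first bound in (c) is Hoeffding's lemma. The second follows by subtracting the midpoint of the interval from each $r_i$. For (d), use $e^s\le1+2s$ and $e^{-s}\le1-s/2$ on $[0,1]$, and $\ln(1+y)\le y$.
\end{proof}

\section{Descent methods for MOPs}\label{sec:descent}

\subsection{The steepest descent method}

The steepest descent direction \cite{FS} is $d_{SD}(x)=-\nabla f_{\lambda_{SD}(x)}(x)$, where $\lambda_{SD}(x)$ minimizes $\|\nabla f_\lambda(x)\|$ over $\Delta_m$. It satisfies $\nabla f_i(x)^\top d_{SD}(x)\le-\|d_{SD}(x)\|^2$ for all $i$. Hence the step $d_{SD}(x)/L$ lowers every objective by at least $\|d_{SD}(x)\|^2/(2L)$. Also $u(x)\le f_\lambda(x)-\inf f_\lambda$ for every $\lambda\in\Delta_m$. Under Assumptions \ref{A1} and \ref{A2} it follows that
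\begin{equation}\label{sd}
\frac{\|d_{SD}(x)\|^2}{2L}\le u(x)\le\frac{\|d_{SD}(x)\|^2}{2\mu}.
\end{equation}
We write $g_0=\|d_{SD}(x_0)\|$ and assume $g_0>0$, since otherwise $x_0$ is already critical.

\subsection{Methods with one matrix per objective}

Newton and quasi-Newton directions \cite{FGS,Pov,PS} solve
\begin{equation}\label{newton}
\min_d\max_i\ \nabla f_i(x)^\top d+\tfrac12d^\top B_id .
\end{equation}
For strongly convex quadratic objectives, $x=x_0$ and $B_i=\nabla^2f_i$, this is the problem of minimizing $F$. One step then gives a Pareto optimal point, whatever the condition number.

\subsection{Methods with a common matrix}

The methods of \cite{AP,LM,CLY,YDT} take $B_1=\dots=B_m$ in \eqref{newton}. The following class contains them, together with their idealized versions in which the weighted Hessian is known exactly.

\begin{definition}\label{def:oracle}
A \emph{call} submits a point $x\in\R^n$ and weights $\lambda\in\R^m$, and returns
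\[
f(x),\qquad Jf(x),\qquad \nabla^2f_\lambda(x).
\]
A \emph{common-matrix method} is a deterministic rule that chooses each call, and finally an output point, as a function of the earlier answers and of $n,m,x_0,\mu,L,M$ and the accuracy.
\end{definition}

We count calls, and we assume that subproblems built from the answers are solved exactly. For $0<\eps\le1/2$ we consider two tasks:
\begin{align}
&\text{find $x$ with } f(x)\le f(x_0)\text{ and }u(x)\le\eps u_0;\tag{P}\label{P}\\
&\text{find $x$ with } F(x)-\inf F\le\eps u_0.\tag{C}\label{C}
\end{align}
Task \eqref{P} is the goal of a descent method. Its first condition is essential, for without it one could simply minimize $f_1$. Task \eqref{C} is the Chebyshev scalarization with reference point $f(x_0)$. By \eqref{merit}, a solution of \eqref{C} solves \eqref{P}.

\section{ACMMO: an accelerated common-matrix method based on function information}\label{sec:alg}

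Assumptions \ref{A1} and \ref{A2} are in force until Section \ref{sec:nonconvex}. We put $\chi=Mg_0/\mu^2$, so that $\chi=0$ for quadratic problems. The method maintains an iterate $x_k$, a smoothing parameter $\eta_k$, weights $\pi_k\in\Delta_m$ and a lower model
\[
Q_k(z)=\ell_k+\tfrac\mu2\|z-v_k\|^2 .
\]
Within iteration $k$ we drop the index and mark new values by $+$. Quantities that are not updated keep their values.

\begin{algorithm}[H]
\caption{ACMMO}\label{alg1}
\begin{description}
\item[Require:] $x_0$ and $\eps\in(0,1/2]$. Set $k=0$ and
\begin{gather*}
T=\ln\frac{4\kappa}\eps,\qquad \theta=\min\Big\{\frac12,\Big(\frac T{\kappa\Lambda}\Big)^{1/3}\Big\},\qquad\delta=\frac{\Lambda\theta}{128T},\\
v_0=x_0+\frac{d_{SD}(x_0)}\mu,\qquad\ell_0=-\frac{g_0^2}{2\mu},\qquad\pi_0=\lambda_{SD}(x_0),\qquad\eta_0=\frac\Lambda{|\ell_0|}.
\end{gather*}
\item[Step 1.] If $\eta\ge e^T\eta_0$, return $(x,\ell,\pi)$.
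\item[Step 2.] Set $t=\min\{\theta,(\eta/\eta_0)^{1/8}/(32\sqrt\chi)\}$, with $t=\theta$ if $\chi=0$. Set $\lambda=\nabla\Phi(\eta f(x))$ and
\[
a=\frac{\eta t}{1-t},\qquad\tau=\ell+\frac\delta\eta,\qquad R=\sqrt{\frac{2\delta}{\eta\mu}},\qquad E=at^2M(\|v-x\|+R)^3 .
\]
With $y(z)=x+t(z-x)$, define
\begin{align*}
\alpha_i(z)&=a\big(f_i(x)+\nabla f_i(x)^\top(z-x)-\tau\big),\\
r_i(z)&=\frac at\big(f_i(y(z))-f_i(x)-t\nabla f_i(x)^\top(z-x)\big).
\end{align*}
\item[Step 3.] Let $\mathcal I=\{i:r_i(v)\le1/4\}$. Set $c_i=0$ for $i\in\mathcal I$ and $c_i=r_i(v)/2$ otherwise. Obtain the common matrix $B=\sum_{i\in\mathcal I}\lambda_i\nabla^2f_i(x)$.
\item[Step 4.] Compute a minimizer $\hat z$, over $\mathcal B=\{z:\|z-v\|\le R\}$, of
\[
\varphi(z)=\Phi_\lambda(\alpha(z)+c)+\frac{at}4\|z-x\|_B^2 .
\]
\item[Step 5.] (Serious step.) If $\varphi(\hat z)<E$, set $\eta^+=\eta+a/8$ and $x^+=x+\frac a{8\eta^+}(\hat z-x)$.
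\item[Step 6.] (Null step.) If $\varphi(\hat z)\ge E$, let
\[
\check F(z)=\max_{i\in[m],\ p\in\{x,y(v),y(\hat z)\}}\Big\{f_i(p)+\nabla f_i(p)^\top(z-p)+\tfrac\mu2\|z-p\|^2\Big\}.
\]
Let $v^+$ and $\ell^+$ be the minimizer and the minimum of $\max\{Q,\check F\}$, and obtain $\pi^+$ from the multipliers as in Proposition \ref{prop:well}.
\item[Step 7.] Increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}

\begin{remark}
An iteration makes at most four calls, of which only one uses a matrix. The storage is $O(n^2+mn)$, and both subproblems are convex. Step 3 rests on a dichotomy. A large Taylor remainder $r_i$ is determined on all of $\mathcal B$, up to a constant factor, by one function value. A small remainder stays below one on $\mathcal B$, and by Lemma \ref{lem:lse}(d) only the weighted mean of such remainders matters. The common matrix supplies this mean.
\end{remark}

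The analysis uses the potential
\[
P_k=\Phi\big(\eta_k(f(x_k)-\ell_k\mathbf1)\big).
\]

\begin{proposition}\label{prop:well}
Algorithm \ref{alg1} is well defined, and $Q_k\le f_{\pi_k}\le F$ for all $k$. Consequently $\ell_0\le\ell_k\le-u_0$ and
\begin{equation}\label{pot}
\tfrac\mu2\|x_k-v_k\|^2\le F(x_k)-\ell_k\le P_k/\eta_k .
\end{equation}
\end{proposition}

\begin{proof}
Strong convexity of $f_{\pi_0}$ at $x_0$ gives $Q_0\le f_{\pi_0}$. In Step 6, $\max\{Q,\check F\}$ is a maximum of $3m+1$ quadratics with Hessian $\mu I$. At its minimizer, some convex combination of the active quadratics has zero gradient, and this combination equals $Q^+$. Each of the quadratics lies below $f_\pi$ or below some $f_i$. Let $\pi^+$ be the same convex combination of $\pi$ and the corresponding vertices of $\Delta_m$. Then $Q^+\le f_{\pi^+}$, and clearly $\ell^+\ge\ell$. Finally, \eqref{pot} follows from $Q_k(x_k)\le F(x_k)$ and $\Phi(\xi)\ge\max_i\xi_i$.
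\end{proof}

\subsection{Global convergence}

Fix an iteration. Let $r_i^w(z)=r_i(w)+\nabla r_i(w)^\top(z-w)$ be the tangent of $r_i$ at $w$, and put
\[
q_i(z)=\frac{at}2\|z-x\|^2_{\nabla^2f_i(x)},\qquad q(z)=\sum_{i\in\mathcal I}\lambda_iq_i(z).
\]
Thus $\varphi=\Phi_\lambda(\alpha+c)+q/2$. For $z\in\mathcal B$ we have $\|z-\hat z\|\le2R$, so \eqref{taylor} gives
\begin{equation}\label{err}
|r_i(\hat z)-q_i(\hat z)|\le E/6,\qquad |(\nabla r_i(\hat z)-\nabla q_i(\hat z))^\top(z-\hat z)|\le E .
\end{equation}

\begin{lemma}\label{lem:dich}
Let $z\in\mathcal B$. If $i\in\mathcal I$, then $0\le r_i(z)\le1$. If $i\notin\mathcal I$, then $c_i\le r_i^v(z)\le r_i(z)\le4c_i$.
\end{lemma}

\begin{proof}
The function $r_i$ is convex and nonnegative, and its gradient is $atL$-Lipschitz. Hence $\|\nabla r_i(v)\|^2\le2atL\,r_i(v)$. The choice of parameters gives
\[
atLR^2=\frac{2\kappa\delta t^2}{1-t}\le4\kappa\delta\theta^2=\frac{\kappa\Lambda\theta^3}{32T}\le\frac1{32}.
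\]
Therefore $\|\nabla r_i(v)\|R\le\sqrt{r_i(v)}/4$, and
\[
r_i(v)-\tfrac14\sqrt{r_i(v)}\le r_i^v(z)\le r_i(z)\le\big(\sqrt{r_i(v)}+\tfrac18\big)^2 .
\]
If $\sqrt{r_i(v)}\le1/2$, the right side is less than one. Otherwise the left side is at least $r_i(v)/2$ and the right side is at most $25r_i(v)/16\le4c_i$.
\end{proof}

The next two lemmas show that a null step lowers the potential, while a serious step raises $\eta$ at almost no cost in potential.

\begin{lemma}\label{lem:null}
In a null step, $P^+\le P-\delta$.
\end{lemma}

\begin{proof}
Fix $z\in\mathcal B$ and put $W=a(\check F(z)-\tau)$. We claim that $W\ge0$. Let $w\in\{x,v,\hat z\}$, and let $h$ be the tangent of $f_i$ at $y(w)$. Since $h$ is affine, $h(x)\le f_i(x)$ and $h\le\check F$,
\begin{equation}\label{cut}
\alpha_i(z)+r_i^w(z)=\frac at\big(h(y(z))-(1-t)f_i(x)-t\tau\big)\le a(h(z)-\tau)\le W .
\end{equation}
Put $\check r_i=\max\{0,r_i^{\hat z}(z)\}$ for $i\in\mathcal I$ and $\check r_i=0$ otherwise. By convexity of $r_i$ and Lemma \ref{lem:dich}, $\check r\in[0,1]^m$. For $i\in\mathcal I$, apply \eqref{cut} with $w=\hat z$ and with $w=x$, noting that $r_i^x=0$. For $i\notin\mathcal I$, apply it with $w=v$. This gives $\alpha(z)+c\le W\mathbf1-\check r$. By Lemma \ref{lem:lse}(d) and \eqref{err},
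\begin{align*}
W&\ge\Phi_\lambda(\alpha(z)+c)+\tfrac12\sum_{i\in\mathcal I}\lambda_ir_i^{\hat z}(z)\\
&\ge\Phi_\lambda(\alpha(z)+c)+\tfrac12\big(q(\hat z)+\nabla q(\hat z)^\top(z-\hat z)\big)-\tfrac7{12}E\\
&\ge\varphi(\hat z)+\nabla\varphi(\hat z)^\top(z-\hat z)-E\ \ge\ 0 .
\end{align*}
The last line uses convexity of $\Phi_\lambda(\alpha(\cdot)+c)$, optimality of $\hat z$ and $\varphi(\hat z)\ge E$.

Thus $\check F\ge\tau$ on $\mathcal B$. Outside $\mathcal B$ we have $Q>\tau$. Hence $\ell^+\ge\tau$, and $P^+=P-\eta(\ell^+-\ell)\le P-\delta$.
\end{proof}

\begin{lemma}\label{lem:serious}
In a serious step, $P^+\le P+\delta(\eta^+/\eta-1)+E/4$.
\end{lemma}

\begin{proof}
Let $s=a/(8\eta^+)=t/(8-7t)$, so that $s\le t/4$. Put
\[
\xi=\eta^+(f(x^+)-\tau\mathbf1)-\eta(f(x)-\tau\mathbf1).
\]
Using $\eta^+s=\eta^+-\eta=a/8$, then \eqref{taylor} and \eqref{err}, we obtain
\[
\xi_i-\frac{\alpha_i(\hat z)}8\le\frac{as}{16}\|\hat z-x\|^2_{\nabla^2f_i(x)}+\frac{as^2M}{48}\|\hat z-x\|^3
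\le\frac{q_i(\hat z)}{32}+\frac E{768}\le\frac{r_i(\hat z)}{32}+\frac E{128}.
\]
Let $\hat r_i=r_i(\hat z)$ for $i\in\mathcal I$ and $\hat r_i=0$ otherwise. By Lemma \ref{lem:dich}, $\hat r\in[0,1]^m$ and
\[
\xi\le\frac18(\alpha(\hat z)+c)+\frac78\cdot\frac{\hat r}{28}+\frac E{128}\mathbf1 .
\]
Convexity of $\Phi_\lambda$, Lemma \ref{lem:lse}(d) and \eqref{err} yield
\[
\Phi_\lambda(\xi)\le\frac18\Big(\Phi_\lambda(\alpha(\hat z)+c)+\frac12\ip\lambda{\hat r}\Big)+\frac E{128}
\le\frac18\Big(\varphi(\hat z)+\frac E{12}\Big)+\frac E{128}\le\frac E4 .
\]
Finally, $\Phi(\eta(f(x)-\tau\mathbf1))=P-\delta$, so Lemma \ref{lem:lse}(a) gives $P^+=P-\delta+\Phi_\lambda(\xi)+\eta^+\delta/\eta$.
\end{proof}

\begin{theorem}\label{thm:global}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, and let $T=\ln(4\kappa/\eps)$. Algorithm \ref{alg1} stops after at most
\[
521\max\big\{(\kappa\Lambda)^{1/3}T^{2/3},\,2T\big\}+2048\sqrt\chi
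\]
iterations. Its output satisfies $\ell\le\min f_\pi\le\min F$ and $F(x)-\ell\le\eps u_0$. In particular, $x$ solves \eqref{C} and \eqref{P}.
\end{theorem}

\begin{proof}
Below, $\sum'$ denotes a sum over the serious steps among iterations $0,\dots,k$. In a serious step,
\[
\frac\eta{\eta^+}=1-\frac t{8-7t}\le1-\frac t8,\qquad\frac{\eta^+}\eta-1\le\frac t4\le\frac18 .
\]
For $0<b\le1$ we have $(1-t/8)^b\le1-bt/8$. Also $\ln(\eta_{k+1}/\eta_0)\le T+1/8$ by Step 1. Telescoping $(\eta_0/\eta_j)^b$ and $\ln\eta_j$ therefore gives
\begin{equation}\label{tele}
{\sum}'t_j(\eta_0/\eta_j)^b\le8/b,\qquad{\sum}'t_j\le8T+1\le9T .
\end{equation}

We prove by induction that $P_k\le4\Lambda-\delta n_k$, where $n_k$ is the number of null steps before iteration $k$. Initially $P_0=\ln m+\Lambda\le2\Lambda$. Suppose that $P_j\le4\Lambda$ for all $j\le k$. By \eqref{pot} and $\delta\le\Lambda$,
\[
\|v_j-x_j\|+R_j\le3\sqrt{\frac{2\Lambda}{\eta_j\mu}}=\frac{3g_0}\mu\sqrt{\frac{\eta_0}{\eta_j}} .
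\]
Since $a_j\le2\eta_jt_j$ and $\chi t_j^2\le(\eta_j/\eta_0)^{1/4}/1024$,
\[
E_j\le108\Lambda\chi t_j^3(\eta_0/\eta_j)^{1/2}\le\tfrac18\Lambda t_j(\eta_0/\eta_j)^{1/4}.
\]
By \eqref{tele}, $\sum'E_j/4\le\Lambda$ and $\sum'\delta(\eta_{j+1}/\eta_j-1)\le9\delta T/4\le\Lambda$. Summing Lemmas \ref{lem:null} and \ref{lem:serious} gives $P_{k+1}\le4\Lambda-\delta n_{k+1}$, which completes the induction.

Since $P_k\ge0$, there are at most $4\Lambda/\delta=512T/\theta$ null steps. By \eqref{tele}, at most $9T/\theta$ serious steps have $t_j=\theta$. Every other serious step has $t_j(\eta_0/\eta_j)^{1/8}=1/(32\sqrt\chi)$, so \eqref{tele} allows at most $2048\sqrt\chi$ of them. This proves the iteration bound. At termination, \eqref{pot} and \eqref{sd} give
\[
F(x)-\ell\le\frac{4\Lambda}{e^T\eta_0}=\frac{\eps g_0^2}{2L}\le\eps u_0.\qedhere
\]
\end{proof}

\begin{remark}
The internal iterates need not decrease each objective. To obtain a descent method in the usual sense, restart Algorithm \ref{alg1} repeatedly with $\eps=1/2$. Each run lowers every objective and halves $u$. The term $\sqrt\chi$ is of the kind that occurs for cubic Newton with a single objective \cite{NP}. We do not claim that it is optimal.
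\end{remark}

\subsection{Superlinear convergence analysis}

Task \eqref{P} leaves the choice of the Pareto point to the method. We use this freedom to freeze the smoothing. The weights are then a smooth function of the point, however degenerate the multipliers of \eqref{MOP} may be.

\begin{algorithm}[H]
\caption{ACMMO with a Newton phase}\label{alg2}
\begin{description}
\item[Step 1.] Set $\Gamma=24\kappa^{3/2}(\kappa+\chi)$, $\zeta=1/(6\Gamma^2)$ and $\omega=\ln(m/\zeta)$. Run Algorithm \ref{alg1} with accuracy $\eps_1=\zeta/(2\omega)$, and call its output $(z_0,\ell,\bar\pi)$.
\item[Step 2.] Set $\eta=2\omega/|\ell|$ and $\pi=(1-\zeta)\bar\pi+(\zeta/m)\mathbf1$.
\item[Step 3.] For $j=0,1,\dots$, set $\lambda=\pi[\eta f(z_j)]$, $B=\nabla^2f_\lambda(z_j)$ and $z_{j+1}=z_j+d_j$, where $d_j$ minimizes
\[
\psi(d)=\Phi_\lambda(\eta Jf(z_j)d)+\frac\eta2\|d\|_B^2 .
\]
\end{description}
\end{algorithm}

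The function $S(z)=\Phi_\pi(\eta f(z))$ is $\eta\mu$-strongly convex. Let $z^*$ be its minimizer and put $\gamma_j=S(z_j)-S(z^*)$. Since $S$ is strictly increasing in each objective, $z^*$ is Pareto optimal.

\begin{lemma}\label{lem:newton}
If $\Gamma^2\gamma_j\le1$, then $\gamma_{j+1}\le\Gamma\gamma_j^{3/2}$.
\end{lemma}

\begin{proof}
Write $z=z_j$, $\gamma=\gamma_j$, $A=\eta Jf(z)$ and $r(d)=\eta(f(z+d)-f(z))-Ad$. Then
\[
S(z+d)-S(z)=\Phi_\lambda(Ad+r(d)),\qquad0\le r_i(d)\le\eta L\|d\|^2/2 .
\]
We first bound two displacements and the corresponding changes of weights.

Let $\hat d=d_j$, $\hat\nu=\lambda[A\hat d]$ and $\sigma=-\psi(\hat d)$. Optimality gives $A^\top\hat\nu=-\eta B\hat d$, so by Lemma \ref{lem:lse}(a),
\[
\sigma=\KL(\hat\nu|\lambda)+\tfrac\eta2\|\hat d\|_B^2\ge\KL(\hat\nu|\lambda)+\tfrac{\eta\mu}2\|\hat d\|^2 .
\]
Since $\Phi_\lambda(A\hat d)\le-\sigma$, convexity gives $-\gamma\le S(z+s\hat d)-S(z)\le-s\sigma+s^2\kappa\sigma$ for $s\in[0,1]$. Taking $s=1/(2\kappa)$ shows that $\sigma\le\bar\sigma:=4\kappa\gamma$.

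Next let $d^*=z^*-z$ and $\nu^*=\lambda[Ad^*+r(d^*)]=\pi[\eta f(z^*)]$. Then $\nabla f_{\nu^*}(z^*)=0$, and Lemma \ref{lem:lse}(a) gives
\[
\gamma=\KL(\nu^*|\lambda)+\eta(f_{\nu^*}(z)-f_{\nu^*}(z^*))\ge\KL(\nu^*|\lambda)+\tfrac{\eta\mu}2\|d^*\|^2 .
\]

Thus both pairs $(d,\nu)\in\{(\hat d,\hat\nu),(d^*,\nu^*)\}$ satisfy $\KL(\nu|\lambda)\le\bar\sigma$, $\eta\mu\|d\|^2\le2\bar\sigma$ and $0\le r_i(d)\le\kappa\bar\sigma$. Moreover, $|\ell|\le|\ell_0|$ implies $\eta\ge\mu/g_0^2$, and hence $M/\sqrt{\eta\mu^3}\le\chi$. By Lemma \ref{lem:lse}(b),(c) and \eqref{taylor},
\[
\Big|\ip\nu{r(d)}-\frac\eta2\|d\|_B^2\Big|\le\frac{\kappa\bar\sigma}2\sqrt{2\bar\sigma}+\frac{\eta M}6\|d\|^3\le(\kappa+\chi)\bar\sigma^{3/2}.
\]
Put $\mathcal E=(\kappa+\chi)\bar\sigma^{3/2}+\kappa^2\bar\sigma^2/8$. Lemma \ref{lem:lse}(a),(c) now yields
\begin{align*}
\gamma_{j+1}-\gamma&=\Phi_\lambda(A\hat d)+\Phi_{\hat\nu}(r(\hat d))\le\psi(\hat d)+\mathcal E,\\
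\psi(d^*)&=-\gamma+\Phi_{\nu^*}(-r(d^*))+\tfrac\eta2\|d^*\|_B^2\le-\gamma+\mathcal E .
\end{align*}
As $\psi(\hat d)\le\psi(d^*)$, we get $\gamma_{j+1}\le2\mathcal E$. The hypothesis implies $\kappa^2\bar\sigma\le1$, so $2\mathcal E\le3(\kappa+\chi)\bar\sigma^{3/2}=\Gamma\gamma^{3/2}$.
\end{proof}

\begin{theorem}\label{thm:super}
Suppose that Assumptions \ref{A1} and \ref{A2} hold. For every $j\ge0$, the iterates of Algorithm \ref{alg2} satisfy
\[
f(z_j)\le f(x_0)-\frac{u_0}4\mathbf1,\qquad\max\Big\{u(z_j),\frac\mu2\|z_j-z^*\|^2\Big\}\le2^{-(3/2)^j}u_0 .
\]
Hence \eqref{P} is solved with
\[
O\Big((\kappa\Lambda)^{1/3}\ln^{2/3}(\kappa+\chi+\Lambda)+\sqrt\chi+\ln\ln(2/\eps)\Big)\quad\text{calls}.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:global}, $u_0\le|\ell|\le2u_0$ and $F(z_0)-\ell\le\eps_1|\ell|$. For every $z$,
\[
S(z)\ge\ln(1-\zeta)+\eta f_{\bar\pi}(z)\ge\eta\ell-2\zeta,
\]
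while $S(z_0)\le\eta F(z_0)$. Hence $\gamma_0\le2\omega\eps_1+2\zeta=1/(2\Gamma^2)$. By Lemma \ref{lem:newton} and induction, $\gamma_j$ is nonincreasing and $\Gamma^2\gamma_j\le2^{-(3/2)^j}$.

If $f(z)\le f(z_j)-s\mathbf1$, then $S(z)\le S(z_j)-\eta s$. Thus $u(z_j)\le\gamma_j/\eta$. Strong convexity gives the same bound for $\mu\|z_j-z^*\|^2/2$. Since $1/\eta\le u_0$ and $\Gamma\ge1$, the rate follows. As $\pi_i\ge e^{-\omega}$, we have $\eta F(z_j)-\omega\le S(z_j)\le\eta F(z_0)$, and so
\[
F(z_j)\le\ell+\eps_1|\ell|+|\ell|/2\le-u_0/4 .
\]
Finally, Step 1 uses $T=O(\ln(\kappa+\chi+\Lambda))$, which is also $O((\kappa\Lambda)^{1/3}+\sqrt\chi)$, and each pass through Step 3 makes two calls.
\end{proof}

\subsection{Nonconvex problems}\label{sec:nonconvex}

We now drop Assumption \ref{A2} and look for $x$ with $f(x)\le f(x_0)$ and $\|d_{SD}(x)\|\le\eps$. We may assume $g_0>\eps$. This time $\eta$ decreases: the decrease already secured in all objectives allows a coarser smoothing.

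\begin{algorithm}[H]
\caption{A common-matrix method for nonconvex MOPs}\label{alg3}
\begin{description}
\item[Require:] $x_0$ and $\eps>0$. Set $k=1$, $x_1=x_0+d_{SD}(x_0)/L$ and $\eta_1=4L\Lambda/g_0^2$.
\item[Step 1.] If $\|d_{SD}(x_k)\|\le\eps$, return $x_k$.
\item[Step 2.] With $\eta=\eta_k$, $\lambda=\nabla\Phi(\eta f(x_k))$ and $B=\nabla^2f_\lambda(x_k)$, let
\[
\psi(d)=\frac12\Phi_\lambda(2\eta Jf(x_k)d)+\frac\eta2d^\top Bd+\frac{\eta M}3\|d\|^3+\eta^2L^2\|d\|^4 .
\]
Find $d_k$ with $\nabla\psi(d_k)=0$ and $\psi(d_k)\le0$, and set $x_{k+1}=x_k+d_k$.
\item[Step 3.] Set $\sigma_k=\Phi(\eta_kf(x_k))-\Phi(\eta_kf(x_{k+1}))$ and $\eta_{k+1}=2\Lambda\eta_k/(2\Lambda+\sigma_k)$. Increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}

A suitable $d_k$ exists because $\psi$ is coercive and $\psi(0)=0$. It need not be a global minimizer.

\begin{lemma}\label{lem:nc}
Under Assumption \ref{A1}, $\sigma_k\ge0$ and
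\[
\|d_{SD}(x_{k+1})\|\le5M^{1/3}(\sigma_k/\eta_k)^{2/3}+17\sqrt{L/\eta_k}\,\sigma_k^{3/4}.
\]
\end{lemma}

\begin{proof}
Drop the index $k$. Put $\xi=\eta Jf(x)d$, $\lambda'=\lambda[\xi]$, $\lambda''=\lambda[2\xi]$ and $\varrho=\eta L\|d\|^2$. Let $a_1=\|\lambda'-\lambda\|_1$ and $a_2=\|\lambda''-\lambda'\|_1$. By Lemma \ref{lem:lse}(a),(b),
\[
\tfrac12\Phi_\lambda(2\xi)-\Phi_\lambda(\xi)=\tfrac12\big(\KL(\lambda'|\lambda)+\KL(\lambda'|\lambda'')\big)\ge\tfrac14(a_1^2+a_2^2).
\]
The entries of $r=\eta(f(x+d)-f(x))-\xi$ lie in $[-\varrho/2,\varrho/2]$. By Lemma \ref{lem:lse}(a),(c) and \eqref{taylor},
\[
-\sigma=\Phi_\lambda(\xi)+\Phi_{\lambda'}(r)\le\Phi_\lambda(\xi)+\frac\eta2d^\top Bd+\frac{\eta M}6\|d\|^3+\frac{a_1\varrho}2+\frac{\varrho^2}8 .
\]
Combining these bounds with $\psi(d)\le0$ and $a_1\varrho/2\le a_1^2/8+\varrho^2/2$ gives
\[
\sigma\ge\frac{a_1^2+a_2^2}8+\frac{\eta M}6\|d\|^3+\frac38\varrho^2 .
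\]
Hence $\sigma\ge0$, $\|\lambda''-\lambda\|_1\le4\sqrt\sigma$, $\varrho\le2\sqrt\sigma$ and $M\|d\|^3\le6\sigma/\eta$. The equation $\nabla\psi(d)=0$ reads
\[
\nabla f_{\lambda''}(x)+Bd+M\|d\|d+4L\varrho d=0 .
\]
Together with \eqref{taylor}, it yields
\[
\|d_{SD}(x+d)\|\le\|\nabla f_{\lambda''}(x+d)\|\le\tfrac32M\|d\|^2+(\|\lambda''-\lambda\|_1+4\varrho)L\|d\| .
\]
Since $L\|d\|=\sqrt{L\varrho/\eta}$, the claim follows from $\frac32\,6^{2/3}<5$ and $12\sqrt2<17$.
\end{proof}

\begin{theorem}\label{thm:nonconvex}
Suppose that Assumption \ref{A1} holds. All iterates of Algorithm \ref{alg3} satisfy $f(x_k)\le f(x_0)$. The algorithm stops after at most
\[
1+64\,\frac{\sqrt M\,u_0}{\eps^{3/2}}+441\,\Lambda^{1/3}\frac{(Lu_0)^{2/3}}{\eps^{4/3}}
\]
executions of Step 2, each of which uses one matrix.
\end{theorem}

\begin{proof}
We first show that $\Phi(\eta_kf(x_k))\le-\Lambda$. For $k=1$ this follows from $\eta_1F(x_1)\le-2\Lambda$. For the induction step put $b=2\Lambda/(2\Lambda+\sigma_k)\in(0,1]$. Since $\Phi$ is convex and $\Phi(0)\le\Lambda$,
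\[
\Phi(\eta_{k+1}f(x_{k+1}))\le-b(\Lambda+\sigma_k)+(1-b)\Lambda=-\Lambda .
\]
Thus $w_k=\Lambda/\eta_k$ satisfies $F(x_k)\le-w_k<0$. Moreover,
\[
\eps^2/(4L)\le w_1\le w_k\le u_0,\qquad w_{k+1}-w_k=\sigma_k/(2\eta_k).
\]

If $\|d_{SD}(x_{k+1})\|>\eps$, one of the two terms in Lemma \ref{lem:nc} exceeds $\eps/2$. If it is the first, then $w_{k+1}-w_k\ge(\eps/10)^{3/2}/(2\sqrt M)$. This happens at most $64\sqrt Mu_0\eps^{-3/2}$ times. If it is the second, then
\[
w_{k+1}\ge w_k\big(1+cw_k^{-2/3}\big),\qquad c=\tfrac12(\eps/34)^{4/3}L^{-2/3}\Lambda^{-1/3}\le w_1^{2/3}.
\]
Since $(1+y)^{2/3}\ge1+y/2$ on $[0,1]$, we get $w_{k+1}^{2/3}\ge w_k^{2/3}+c/2$. This happens at most $2u_0^{2/3}/c$ times, and $4\cdot34^{4/3}<441$.
\end{proof}

The leading term does not involve $m$. Its order $\eps^{-3/2}$ is the one obtained in \cite{GGM} with $m$ Hessians, and it cannot be improved even for $m=1$ \cite{CDHS}.

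\section{Worst-case test problems}\label{sec:lower}

We now construct quadratic problems that are hard for every common-matrix method. Newton's method with $m$ matrices solves each of them in one step.

Fix $\kappa>2$ and integers $N\ge0$ and $p\ge1$. Put
\begin{equation}\label{params}
K=\frac{\kappa-2}8,\qquad h=N+2,\qquad b=\lceil h/p\rceil,
\end{equation}
and suppose that
\begin{equation}\label{sizes}
n\ge2h,\qquad m\ge h^2(2\kappa)^p .
\end{equation}
Split $[h]$ into $b$ nonempty blocks $A_1,\dots,A_b$ of at most $p$ consecutive indices. Split $[m]$ into groups $G_1,\dots,G_b$, each of size at least $\lfloor m/b\rfloor\ge h(2\kappa-2)^p$.

For orthonormal vectors $e_0,\dots,e_h$ write $z^{(j)}=\ip{e_j}z$. Given $q\in(0,1]$, let $w_j=e_j-e_{j+1}$ for $1\le j<h$ and $w_h=\sqrt{1-q}\,e_h$. Given $\beta_1,\dots,\beta_b\in\R$ and $c_{ij}\in[-1/8,K]$, define
\begin{equation}\label{hard}
f_i(z)=\frac12\|z\|^2-z^{(1)}-\beta_lz^{(0)}+\frac12\sum_{j=1}^hc_{ij}\ip{w_j}z^2\qquad(i\in G_l),
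\end{equation}
and take $x_0=0$. Since $\sum_jw_jw_j^\top\preceq4I$, we have $\frac12I\preceq\nabla^2f_i\preceq\frac\kappa2I$. So Assumptions \ref{A1} and \ref{A2} hold with $\mu=1/2$, $L=\kappa/2$ and $M=0$.

The first lemma conceals large curvature in some objectives behind slightly reduced curvature in the others.

\begin{lemma}\label{lem:vertex}
Let $U\subseteq[m]$ and $\lambda^1,\dots,\lambda^k\in\R^m$ with $k<h$. There is $c\in[-1/8,K]^m$, supported on $U$ and orthogonal to $\lambda^1,\dots,\lambda^k$, such that $c_i=K$ for at least $|U|/(\kappa-1)-h$ indices.
\end{lemma}

\begin{proof}
Consider the vectors in $[-1/8,K]^m$ that are supported on $U$ and orthogonal to $\mathbf1,\lambda^1,\dots,\lambda^k$. They form a polytope containing $0$. Let $c$ be a vertex. At most $k+1\le h$ of its coordinates in $U$ lie strictly between the bounds. If $s$ coordinates in $U$ exceed $-1/8$, then
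\[
0=\sum_ic_i\le sK-(|U|-s)/8,
\]
so $s\ge|U|/(8K+1)=|U|/(\kappa-1)$.
\end{proof}

\begin{lemma}\label{lem:resist}
Fix $q$, $\beta_1,\dots,\beta_b$ and a common-matrix method that makes at most $N$ calls. The vectors $e_j$ and coefficients $c_{ij}$ in \eqref{hard} can be chosen so that:
\begin{itemize}
\item[(a)] the output $\hat x$ satisfies $\hat x^{(h)}=0$;
\item[(b)] each of the functions
\[
F_l(z)=\frac12\|z\|^2-z^{(1)}-\beta_lz^{(0)}+D_l(z),\qquad D_l(z)=\frac K2\sum_{j\in A_l}\ip{w_j}z^2\qquad(l\in[b])
\]
is one of the objectives, and $F=\max_lF_l$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that exactly $N$ calls $(x^j,\lambda^j)$ are made, and we put $x^{N+1}=\hat x$. Fix $e_0,e_1$ and set $U_l=G_l$ for each $l$. We proceed in stages $j=1,\dots,h$. For $j<h$, stage $j$ starts once the method has produced $x^j$.

If $j<h$, choose a unit vector $e_{j+1}$ orthogonal to $e_0,\dots,e_j,x^1,\dots,x^j$. This is possible because $2j+1<n$. Next, let $A_l$ be the block containing $j$. Choose the column $(c_{ij})_{i\in[m]}$ by Lemma \ref{lem:vertex}, supported on $U_l$ and orthogonal to all weights submitted so far. Replace $U_l$ by $\{i:c_{ij}=K\}$. If $j\le N$, answer call $j$ using \eqref{hard} with the sum truncated after its $j$th term.

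These answers are correct for the final problem. Indeed, let $j'>j$. Then $\ip{w_{j'}}{x^j}=0$, so term $j'$ contributes nothing to $f(x^j)$ or $Jf(x^j)$. Also $\sum_i\lambda^j_ic_{ij'}=0$, so it contributes nothing to $\nabla^2f_{\lambda^j}$. Since the method is deterministic, it outputs $\hat x$ on the final problem. Part (a) holds by the choice of $e_h$.

If $|U_l|\ge h(2\kappa-2)^s$ with $s\ge1$, then after one update
\[
|U_l|\ge2h(2\kappa-2)^{s-1}-h\ge h(2\kappa-2)^{s-1}.
\]
Each $U_l$ is updated at most $p$ times, so it ends nonempty. Every $i$ in the final $U_l$ has $f_i=F_l$. Every other $i\in G_l$ has $c_{ij}\le K$ for $j\in A_l$ and $c_{ij}=0$ otherwise, so $f_i\le F_l$. This proves (b).
\end{proof}

\begin{theorem}\label{thm:lower}
Let \eqref{params} and \eqref{sizes} hold, and consider any common-matrix method that makes at most $N$ calls.
\begin{itemize}
\item[(i)] If $K>8h^2b$, there is a problem \eqref{hard} on which the output $\hat x$ either violates $f(\hat x)\le f(x_0)$ or satisfies $u(\hat x)>u_0/2$.
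\item[(ii)] There is a problem \eqref{hard} with $u_0>0$ on which
\[
F(\hat x)-\min F\ge\frac23\exp\big(-2h\sqrt{b/K}\big)\,u_0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Apply Lemma \ref{lem:resist} with $q=1$ and all $\beta_l=0$. At $(e_1+\dots+e_h)/h$ every objective equals $-1/(2h)$, so $u_0\ge1/(2h)$. Suppose that $f(\hat x)\le0$. Then $0\le D_l(\hat x)\le\hat x^{(1)}$ for each $l$. Since $\hat x^{(h)}=0$, we have $\hat x^{(1)}=\sum_{j<h}\ip{w_j}{\hat x}$. The Cauchy--Schwarz inequality gives
\[
(\hat x^{(1)})^2\le\frac{2h}K\sum_lD_l(\hat x)\le\frac{2hb}K\hat x^{(1)}.
\]
Thus $\hat x^{(1)}\le2hb/K<1/(4h)\le u_0/2$. All Hessians are positive definite, so $f_i(\hat x)\ge-\hat x^{(1)}$ for every $i$. By \eqref{merit}, $u(\hat x)>u_0/2$.

(ii) Let $a=K/b$, and let $q\in(0,1)$ solve $a(1-q)^2=q$. Put
\[
\bar z=\sum_{j=1}^h(1-q)q^{j-1}e_j,\qquad\beta=\Big(\frac1b\sum_lD_l(\bar z)\Big)^{1/2}>0,\qquad\beta_l=\frac{D_l(\bar z)}\beta .
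\]
The numbers $\beta_l$ do not depend on the choice of the orthonormal vectors, so Lemma \ref{lem:resist} applies to them. Their mean is $\beta$. The mean of $F_1,\dots,F_b$ is therefore
\[
\bar F(z)=\frac12\|z\|^2-z^{(1)}-\beta z^{(0)}+\frac a2\sum_{j=1}^h\ip{w_j}z^2 .
\]
We claim that $z^*=\bar z+\beta e_0$ minimizes $\bar F$. At $z^*$, the derivative of $\bar F$ along $e_1$ is $(1-q)-1+a(1-q)^2=0$. For $2\le j\le h$, the derivative along $e_j$ is $\bar z^{(j-1)}(q-a(1-q)^2)=0$. The derivatives in the directions orthogonal to $e_1,\dots,e_h$ also vanish.

By the choice of $\beta_l$, all the values $F_l(z^*)$ are equal. Since $F\ge\bar F$, it follows that $z^*$ minimizes $F$ and
\[
u_0=-\bar F(z^*)=\tfrac12(1-q+\beta^2).
\]
The identity $\ip{\nabla\bar F(z^*)}{\bar z}=0$ reads $\|\bar z\|^2+2\beta^2=1-q$. Hence $u_0\le3(1-q)/4$.

On the other hand, $\nabla^2\bar F\succeq(1+a(1-q))e_he_h^\top=(1-q)^{-1}e_he_h^\top$. Using $\hat x^{(h)}=0$,
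\[
F(\hat x)-\min F\ge\bar F(\hat x)-\bar F(z^*)\ge\frac{(\bar z^{(h)})^2}{2(1-q)}=\frac{1-q}2q^{2h-2}\ge\frac23q^{2h}u_0 .
\]
Finally, $\ln(1/q)\le q^{-1/2}-q^{1/2}=\sqrt{b/K}$.
\end{proof}

Let $N_P$ and $N_C$ be the least numbers of calls that suffice, in every dimension, to solve \eqref{P} and \eqref{C} on all quadratic problems with $m$ objectives and $\mu I\preceq\nabla^2f_i\preceq\kappa\mu I$. By scaling, they do not depend on $\mu$.

\begin{corollary}\label{cor}
There are absolute constants $c,C>0$ such that, whenever $(2\kappa)^3\le m\le e^{\sqrt\kappa}$ and $e^{-\sqrt\kappa}\le\eps\le1/2$,
\begin{align*}
c\Big(\frac{\kappa\ln m}{\ln\kappa}\Big)^{1/3}&\le N_P\le C(\kappa\ln m)^{1/3}\ln^{2/3}\kappa,\\
c\Big(\frac{\kappa\ln m}{\ln\kappa}\Big)^{1/3}\ln^{2/3}\frac1\eps&\le N_C\le C(\kappa\ln m)^{1/3}\ln^{2/3}\frac\kappa\eps .
\end{align*}
\end{corollary}

\begin{proof}
The upper bounds are Theorems \ref{thm:super} and \ref{thm:global} with $\chi=0$.

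For the lower bounds, note that the hypotheses force $\kappa\ge4$, so $K\ge\kappa/16$. Take $p=\lfloor\ln m/\ln(2\kappa)\rfloor-2$. Then $1\le p\le\sqrt\kappa$ and $p\ge\ln m/(4\ln(2\kappa))$. Suppose that $N$ calls suffice. Put $y=1$ for \eqref{P} and $y=\ln(1/\eps)$ for \eqref{C}.

If $h=N+2\le\kappa$, then \eqref{sizes} holds for large $n$. Theorem \ref{thm:lower} and the inequality $\ln(2/(3\eps))\ge\frac25\ln(1/\eps)$ then give $h^2b\ge Ky^2/25$ for both tasks. As $b\le2\max\{1,h/p\}$, in every case
\[
h\ge c'\min\big\{\kappa,\ \sqrt\kappa\,y,\ (\kappa p)^{1/3}y^{2/3}\big\}
\]
with an absolute $c'>0$. The last term is the smallest up to a constant, because $p\le\sqrt\kappa$ and $\ln2\le y\le\sqrt\kappa$. At least one call is needed, so $h\le3N$.
\end{proof}

Table \ref{tab} compares the three kinds of information. Its first row is classical: the upper bound is Nesterov's minimax scheme \cite[Section 2.3]{Nes}, and the lower bound already holds for one objective \cite{NY}.

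\begin{table}[H]
\centering
\caption{Worst-case number of steps on strongly convex quadratic problems in the range of Corollary \ref{cor}, up to factors logarithmic in $\kappa$ and $m$.}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
Curvature information per step & Task \eqref{P}, $\eps=1/2$ & Task \eqref{C}\\
\midrule
None & $\kappa^{1/2}$ & $\kappa^{1/2}\ln(1/\eps)$\\
One weighted Hessian & $\kappa^{1/3}$ & $\kappa^{1/3}\ln^{2/3}(1/\eps)$\\
All $m$ Hessians & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Some lower bound on $m$ is necessary, because $m$ calls reveal a quadratic problem completely. With $p=1$, Theorem \ref{thm:lower}(i) gives the $\kappa^{1/3}$ bound with $O(\kappa^{5/3})$ objectives. With $p=1$ and $N\to\infty$, part (ii) excludes any bound for \eqref{C} that is polynomial in $\kappa$, $\ln m$ and $\ln\ln(1/\eps)$. The freedom to choose the Pareto point is therefore essential in Theorem \ref{thm:super}.
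\end{remark}

\section{Conclusion}\label{sec:con}

We have quantified the compromise made by methods that share one matrix among all objectives.

(1) On strongly convex problems with many objectives, a common matrix lowers the dependence on the condition number from $\kappa^{1/2}$ to $\kappa^{1/3}$. No deterministic choice of weights, update formula or line search lowers the exponent further.

(2) A common matrix suffices for convergence of order $3/2$ to a Pareto point that dominates the starting point, with explicit global constants and no constraint qualification.

(3) On nonconvex problems, a common matrix attains the same optimal order $\eps^{-3/2}$ as $m$ separate Hessians.

The upper bounds use exact weighted Hessians, exact subproblem solutions and known smoothness constants, and they count calls rather than arithmetic operations. We have not tested the algorithms numerically. Lower bounds for randomized methods, the sharp complexity when $m$ is small compared with $\kappa$, and the remaining logarithmic gaps are left open.

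\begin{thebibliography}{99}\small
\bibitem{AKPS} D. Adil, R. Kyng, R. Peng, S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. SODA, 2019.
\bibitem{AP} M. A. T. Ansary, G. Panda. A modified quasi-Newton method for vector optimization problem. Optimization 64 (2015).
\bibitem{AS} Y. Arjevani, O. Shamir. Oracle complexity of second-order methods for finite-sum problems. ICML, 2017. arXiv:1611.04982.
\bibitem{BF} J. Beck, T. Fiala. ``Integer-making'' theorems. Discrete Appl. Math. 3 (1981).
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184 (2020).
\bibitem{ball} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.
\bibitem{inside} Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. COLT, 2021. arXiv:2105.01778.
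\bibitem{CLY} J. Chen, G. Li, X. Yang. Variable metric method for unconstrained multiobjective optimization problems. arXiv:2207.07286.
\bibitem{CY} J. Chen, X. Yang. Second-order methods for multiobjective composite optimization: preconditioning strategies, subspace variants and inexact solutions. arXiv:2606.26792.
\bibitem{CKMST} P. Christiano, J. A. Kelner, A. Madry, D. A. Spielman, S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. STOC, 2011.
\bibitem{DFR} D. Drusvyatskiy, M. Fazel, S. Roy. An optimal first order method based on optimal quadratic averaging. SIAM J. Optim. 28 (2018).
\bibitem{FGS} J. Fliege, L. M. Gra\~na Drummond, B. F. Svaiter. Newton's method for multiobjective optimization. SIAM J. Optim. 20 (2009).
\bibitem{FS} J. Fliege, B. F. Svaiter. Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res. 51 (2000).
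\bibitem{GGM} D. S. Gon\c calves, M. L. N. Gon\c calves, J. G. Melo. A cubic regularization method for multiobjective optimization. arXiv:2506.08181.
\bibitem{Lan} G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program. 149 (2015).
\bibitem{LM} M. Lapucci, P. Mansueto. A limited memory quasi-Newton approach for multi-objective optimization. Comput. Optim. Appl. 85 (2023).
\bibitem{MP} N. S. Manoj, K. K. Patel. Distributionally robust linear regression with block Lewis weights. arXiv:2607.00252.
\bibitem{NY} A. S. Nemirovsky, D. B. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
\bibitem{Nes} Yu. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.
\bibitem{Nsm} Yu. Nesterov. Smooth minimization of non-smooth functions. Math. Program. 103 (2005).
\bibitem{NP} Yu. Nesterov, B. T. Polyak. Cubic regularization of Newton method and its global performance. Math. Program. 108 (2006).
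\bibitem{Pov} \v Z. Povalej. Quasi-Newton's method for multiobjective optimization. J. Comput. Appl. Math. 255 (2014).
\bibitem{PS} L. F. Prudente, D. R. Souza. Global convergence of a BFGS-type algorithm for nonconvex multiobjective optimization problems. arXiv:2307.08429.
\bibitem{TFY} H. Tanabe, E. H. Fukuda, N. Yamashita. New merit functions for multiobjective optimization and their properties. Optimization 73 (2024).
\bibitem{WWH} Y. Wu, Y. Wang, Y. Hu. Global $o(1/k^2)$ merit complexity of regularized Newton methods for convex multiobjective optimization. arXiv:2606.30250.
\bibitem{YDT} Y. Yang, X. Deng, L. Tang. Global convergence of a modified BFGS-type method based on function information for nonconvex multiobjective optimization problems. arXiv:2408.00543.
\end{thebibliography}

\end{document}
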